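# EFFICIENT ESTIMATION OF AN ENDPOINT AT HIGH CONFIDENCE UNDER REGULAR VARIATION ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ independent observations come from a distribution whose tail varies regularly, with an unknown exponent $\alpha>0$, at a finite right endpoint $\theta$. We determine how accurately $\theta$ can be estimated with probability $1-e^{-t}$, when $t\to\infty$ and $t/n\to0$. We construct an estimator that depends only on the data and $t$, and whose error bound is asymptotically $\kappa(\alpha)$ times that of the sample maximum. It needs no second order condition, no density and no choice of a sample fraction. The constant is explicit: it equals $1/2$ for $\alpha\le1.567\ldots$, is smaller beyond this value, and vanishes for $\alpha\ge2$. It cannot be lowered even in smooth families that are known up to a shift. With $t=\lceil\log\log n\rceil$ the same constant is attained almost surely, and it is again optimal in these families. For $\alpha>2$ and $t\ge\log\log n$, the estimator also attains the minimax rate over Hall-type classes without knowing their parameters. Finally, we find the optimal constants for upper confidence bounds and, when $t=o(n/\log n)$, for estimators that do not depend on $t$. We attain these two to within any $\varepsilon>0$, for $\alpha$ in any compact set.

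*Key words and phrases:* Efficiency, endpoint, irregular case, large deviations, law of the iterated logarithm, regular variation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with a common distribution function $F$ whose right endpoint $\theta$ is finite, and suppose that

$$\lim_{y\downarrow0}\frac{1-F(\theta-xy)}{1-F(\theta-y)}=x^\alpha\quad\text{for all }x>0. \tag{1.1}$$

The exponent $\alpha>0$ is unknown. Condition (1.1) describes the whole Weibull domain of attraction. Much of the literature works with the special case

$$1-F(\theta-y)\sim cy^\alpha\quad\text{as }y\downarrow0. \tag{1.2}$$

Write $X_{n,1}\le\cdots\le X_{n,n}$ for the order statistics of the first $n$ observations. The obvious estimator of $\theta$ is $X_{n,n}$, and the basic question is by how much it can be improved.

In the regular case $\alpha>2$, Hall (1982) showed that maximum likelihood based on the $k$ largest observations converges faster than $X_{n,n}$; see also Smith (1987) and Drees, Ferreira and de Haan (2004). For $\alpha<2$ the likelihood estimator has the same order as the maximum (cf. Woodroofe (1974)), and the likelihood is unbounded once $\alpha<1$ is allowed. Wang, Peng, Qi and Xu (2019) set out to find one method that is efficient in the regular case and also handles the irregular case. They penalized the likelihood and obtained limit laws for every $\alpha>0$. They left the construction of an efficient interval for all $\alpha$ as an open problem.

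Their work leaves two further questions. First, the limit laws for $\alpha<2$ are not compared with any efficiency bound. Second, they require a second order condition and a value of $k$ adapted to it. Under weak assumptions only strong consistency is proved, for the estimator with known $\alpha$. The second restriction is common to every result we know in which an estimator improves on the order of the maximum, including those with a data-driven $k$ (Ferreira, de Haan and Peng (2003)). Procedures with a fixed $k$, as in de Haan (1981) and Müller and Wang (2017), need only (1.1) but have the same order as the maximum.

We answer these questions when accuracy is measured at high confidence. This criterion goes back to Bahadur (1960), and it is now standard in the estimation of means (Catoni (2012); Devroye, Lerasle, Lugosi and Oliveira (2016)). Gösgens, van Parys and Zwart (2026) study deviations of this kind for the index of a heavy tail. Let $U(s)=\inf\{x:1-F(x)\le1/s\}$ and

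$$b_{n,t}=\theta-U(n/t).$$

Under (1.2), $b_{n,t}\sim\{t/(cn)\}^{1/\alpha}$. If (1.1) holds and $t/n\to0$, then for $r>0$

$$P(\theta-X_{n,n}\ge rb_{n,t})=\exp[-tr^\alpha\{1+o(1)\}]. \tag{1.3}$$

Thus $b_{n,t}$ is the error bound of the maximum at confidence $1-e^{-t}$. We construct an estimator whose error bound, as $t\to\infty$ and $t/n\to0$, is $\{\kappa(\alpha)+o(1)\}b_{n,t}$ for every $F$ satisfying (1.1). The constant is optimal even in a smooth family known up to a shift. So, at high confidence, ignorance of the exponent, the scale and the slowly varying part of the tail costs nothing. Since $\kappa(\alpha)=0$ for $\alpha\ge2$, the order of the maximum is improved on the whole domain of attraction for these $\alpha$.

The closest earlier work is parametric. Ibragimov and Has'minskii (1981) developed the efficiency theory at fixed confidence for a known density with a singularity. Hayashi (2006, 2010) studied large deviations in shift families with a known density that behaves like a power at its endpoints. He computed the limiting Rényi divergence, and derived two bounds according to whether or not the estimator may depend on the size of the deviation. Our function $h_\alpha$, the critical value $1.567\ldots$, and the lower bounds in Theorems 1(ii) and 5(ii) are in essence his, transferred to the range $t=o(n)$. The main new point is that such bounds can be reached when nothing beyond (1.1) is known. The almost sure theory, including a lower bound for arbitrary estimators, also appears to be new.

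Section 2 describes the method and states the results. Section 3 shows that the improvement under a first order condition has no counterpart at fixed confidence, and lists the limitations of our results. Section 4 contains the proofs.

## 2. Methodologies and Main Results

Unless stated otherwise, $t=t_n$ is a sequence of integers with

$$t\to\infty,\qquad t/n\to0. \tag{2.1}$$

We first define the constants. For $0<s<1$ let

$$h_\alpha(s)=s+\alpha\int_0^\infty\Big\{s(y+1)^{\alpha-1}+(1-s)y^{\alpha-1}-(y+1)^{s(\alpha-1)}y^{(1-s)(\alpha-1)}\Big\}dy. \tag{2.2}$$

This is the Chernoff divergence between two Poisson processes with power intensities whose endpoints are one unit apart. It is infinite for $\alpha\ge2$, and

$$h_\alpha(s)=s\,\frac{\Gamma(2-\alpha)\,\Gamma\{\alpha+s(1-\alpha)\}}{\Gamma\{1+s(1-\alpha)\}}\quad\text{for }\alpha<2. \tag{2.3}$$

For $z_0,z_1\ge0$ put

$$D_\alpha(z_0,z_1)=\Big\{\inf_{0<s<1}\frac{(1-s)z_0+sz_1}{h_\alpha(s)}\Big\}^{1/\alpha},$$

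and define

$$\kappa(\alpha)=\tfrac12D_\alpha(1,1),\qquad\kappa_+(\alpha)=D_\alpha(0,1),\qquad\bar\kappa(\alpha)=\max_{0\le x\le1}D_\alpha\{x^\alpha,(1-x)^\alpha\}.$$

All three vanish for $\alpha\ge2$. Let $\psi=\Gamma'/\Gamma$, and let $\alpha_*=1.567\ldots$ be the root in $(1,2)$ of $(\alpha-1)\{\psi(1)-\psi(2-\alpha)\}=1$. Lemma 1 shows that

$$\kappa(\alpha)=\tfrac12\ \text{ for }\alpha\le\alpha_*,\qquad0<\kappa(\alpha)<\tfrac12\ \text{ for }\alpha_*<\alpha<2, \tag{2.4}$$

$$\kappa_+(\alpha)=\{\Gamma(\alpha)\Gamma(2-\alpha)\}^{-1/\alpha}\ \text{ for }\alpha<2,\qquad\bar\kappa(1)=1,\qquad\bar\kappa(\alpha)<1\ \text{ for }\alpha\ne1. \tag{2.5}$$

For the lower bounds, we call $\{P_\theta:\theta\in\mathbb R\}$ a *smooth shift family of exponent $\alpha$* if, under $P_\theta$, the variable $\theta-X_1$ has a fixed density $p$ on $(0,\infty)$ with the following properties. It is positive and continuously differentiable, $yp'(y)/p(y)\to\alpha-1$ as $y\downarrow0$, and $p'/p$ is bounded on $[1,\infty)$. The reverse Gamma distributions are an example. Such families satisfy (1.1), and $b_{n,t}$ does not depend on $\theta$. In the lower bounds the estimators may depend on $p$.

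All our procedures come from one family of goodness-of-fit tests. A *model* is a triple $M=(\vartheta,a,\sigma)\in\mathbb R\times(0,\infty)^2$. Put

$$q_M(y)=\vartheta-\sigma y^{1/a},\qquad y\ge0.$$

The model predicts that about $ty$ observations exceed $q_M(y)$. Under (1.1), the model $(\theta,\alpha,b_{n,t})$ does so correctly for bounded $y$.

For an integer $m\ge1$, let $N_i$ be the number of observations in the cell $(q_M(i/m),\,q_M((i-1)/m)]$. Define the normalized Poisson deviance

$$I_m(M)=\frac1m\sum_{i=1}^{m^2}\varphi\Big(\frac{mN_i}t\Big),\qquad\varphi(u)=u\log u-u+1.$$

Write $X_{[k]}=X_{n,n-k+1}$ for the $k$th largest observation. For $j\ge1$ and $z\ge0$, let $\mathcal M_j(t,z)$ be the set of models with $\vartheta\ge X_{n,n}$ such that

$$q_M\{(2^i+1+z)^2\}\le X_{[4^it]}\le q_M\{(2^i-1-z)_+^2\}\quad\text{for }1\le i\le j, \tag{2.6}$$

$$I_m(M)\le z+1/m\quad\text{for }1\le m\le\min(j,\log t). \tag{2.7}$$

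The set is empty if $4^jt>n$. As $j$ grows, more observations and finer cells are used, and the sets decrease. The procedures use only $z=1$; other values are needed in the proofs.

### 2.1. Estimating $\theta$ at a prescribed confidence level

Each accepted model asks that the estimate lie within $\kappa(a)\sigma$ of its own endpoint. Put

$$u_j=\sup_{M\in\mathcal M_j(t,1)}\{\vartheta-\kappa(a)\sigma\},\qquad v_j=\inf_{M\in\mathcal M_j(t,1)}\{\vartheta+\kappa(a)\sigma\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Then $u_j$ is nonincreasing and $v_j$ is nondecreasing. Our estimator is the level at which they cross,

$$\hat\theta_{n,t}=\inf_{j\ge1}\max(u_j,v_j). \tag{2.8}$$

If this is infinite, we use $X_{n,n}$. The estimator is location and scale equivariant, and ties in the data are allowed. The suprema and infima are over sections of Borel sets, so they are universally measurable.

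**Theorem 1.** *Assume* (2.1).

(i) *For every $\alpha>0$, every $F$ satisfying* (1.1) *and every $\varepsilon>0$,*
$$P\big[|\hat\theta_{n,t}-\theta|>\{\kappa(\alpha)+\varepsilon\}b_{n,t}\big]\le e^{-t}\quad\text{for all large }n.$$

(ii) *Consider a smooth shift family of exponent $\alpha<2$, and let $0<r<\kappa(\alpha)$. There is $\eta>0$ such that, for any estimators $T_n$, any $\theta_0$ and all large $n$,*
$$\sup_{|\theta-\theta_0|\le b_{n,t}}P_\theta(|T_n-\theta|>rb_{n,t})\ge e^{-(1-\eta)t}.$$

Now take $t_n=\lceil\log\log n\rceil$ and $b_n=b_{n,t_n}$. The law of the iterated logarithm for minima (Robbins and Siegmund (1972)) gives $\limsup(\theta-X_{n,n})/b_n=1$ almost surely.

**Theorem 2.** *Let $t_n=\lceil\log\log n\rceil$.*

(i) *For every $\alpha>0$ and every $F$ satisfying* (1.1),
$$\limsup_{n\to\infty}|\hat\theta_{n,t_n}-\theta|/b_n\le\kappa(\alpha)\quad\text{almost surely}.$$

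(ii) *In a smooth shift family of exponent $\alpha<2$, any estimators $T_n$ satisfy, for Lebesgue almost every $\theta$,*
$$\limsup_{n\to\infty}|T_n-\theta|/b_n\ge\kappa(\alpha)\quad P_\theta\text{-almost surely}.$$

**Remark 1.** (a) The irregular case splits in two. For $\alpha\le\alpha_*$, (1.3) shows that $X_{n,n}+b_{n,t}/2$ would be optimal, and the other observations are needed only to find $b_{n,t}$. For $\alpha_*<\alpha<2$, no deterministic shift of the maximum is optimal.

(b) The null set in Theorem 2(ii) is needed, as a constant estimator shows. For shift equivariant estimators it is empty. Hence equality holds in Theorem 2(i) for smooth shift families.

(c) Part (i) of each theorem covers distributions with atoms, with oscillating second order terms, or with logarithmic factors that violate (1.2).

### 2.2. Selection of the sample fraction

No sample fraction appears in (2.8), because the estimator inherits the accuracy of every stage $j$ at which a correct model is accepted. In particular it benefits from a second order condition when one holds. For $\beta,c,L>0$, let $\mathcal H=\mathcal H(\alpha,\beta,c,L)$ be the class of $F$, with arbitrary finite endpoint $\theta$, such that

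$$\Big|\frac{1-F(\theta-y)}{cy^\alpha}-1\Big|\le L(cy^\alpha)^\beta\quad\text{whenever }0<cy^\alpha\le1.$$

**Theorem 3.** *Let $\alpha>2$, and assume* (2.1) *and $t\ge\log\log n$. Put $r_n=(t/n)^{(1/\alpha+\beta)/(1+2\beta)}$. There are $C,C'>0$, depending only on $(\alpha,\beta,c,L)$, such that for all large $n$*
$$\sup_{F\in\mathcal H}P(|\hat\theta_{n,t}-\theta|>Cr_n)\le e^{-t}<\inf_{T_n}\sup_{F\in\mathcal H}P(|T_n-\theta|>C'r_n).$$

**Remark 2.** (a) The likelihood estimators have error of order $n^{-1/\alpha}k^{1/\alpha-1/2}$. With the best choice $k\asymp n^{2\beta/(1+2\beta)}$, which requires knowledge of $\beta$, this gives the same power of $n$ as $r_n$.

(b) Building estimators from tests goes back to Le Cam and to Birgé (1983), and the use of nested acceptance regions follows Lepski (1990). For adaptive estimation of a tail index, see Carpentier and Kim (2015) and Boucheron and Thomas (2015).

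### 2.3. Interval estimation

For fixed $j$ let $\theta_j^+=\sup\{\vartheta:M\in\mathcal M_j(t,1)\}$, with $\theta_j^+=X_{n,n}$ if the set is empty.

**Theorem 4.** *Assume* (2.1).

(i) *For every $j\ge1$, every $\alpha>0$ and every $F$ satisfying* (1.1), *the interval $[X_{n,n},\theta_j^+]$ contains $\theta$ with probability at least $1-e^{-t}$ for all large $n$.*

(ii) *Let $A\subset(0,\infty)$ be compact and $\varepsilon>0$. There is $j_0(A,\varepsilon)$ such that, for every fixed $j\ge j_0$ and every $F$ satisfying* (1.1) *with $\alpha\in A$,*
$$P\big[\theta_j^+-X_{n,n}\le\{\kappa_+(\alpha)+\varepsilon\}b_{n,t}\big]\to1.$$

(iii) *In a smooth shift family of exponent $\alpha<2$, let $T_n$ satisfy $\sup_\theta P_\theta(T_n<\theta)\le e^{-t}$ for all large $n$. Then $P_\theta(T_n\ge\theta+rb_{n,t})\to1$ for every $\theta$ and every $0<r<\kappa_+(\alpha)$.*

**Remark 3.** Theorem 4 solves the high confidence version of the interval problem of Wang, Peng, Qi and Xu (2019). By (1.3), an upper bound obtained by shifting the maximum has constant $1$. For comparison, $\kappa_+(1/2)=4/\pi^2$, $\kappa_+(1)=1$ and $\kappa_+(3/2)=(2/\pi)^{2/3}$.

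### 2.4. Estimating $\theta$ at all confidence levels simultaneously

The estimator (2.8) depends on $t$, while the maximum does not. We now find the cost of removing this dependence. Let $K=\lfloor n/\log n\rfloor$, and define a Pickands (1975) estimator $\hat\alpha$ by

$$2^{1/\hat\alpha}=\frac{X_{[2K]}-X_{[4K]}}{X_{[K]}-X_{[2K]}}.$$

Set $\hat\alpha=1$ if the ratio is undefined or not in $(1,\infty)$. For fixed $j$ and $\varepsilon>0$, let $\bar\theta_n$ be the larger of $X_{n,n}$ and

$$\sup\big[\vartheta-\{\bar\kappa(a)+\varepsilon\}\sigma:\ M\in\mathcal M_j(\tau,1),\ a\le2\hat\alpha,\ \tau=1,\ldots,K\big]. \tag{2.9}$$

**Theorem 5.** *Let $\mathcal T$ be the set of integer sequences with $t\to\infty$ and $t=o(n/\log n)$.*

(i) *Let $A\subset(0,\infty)$ be compact and $\varepsilon>0$. There is $j_0(A,\varepsilon)$ such that, for every fixed $j\ge j_0$, every $F$ satisfying* (1.1) *with $\alpha\in A$, and every sequence in $\mathcal T$,*
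$$P\big[|\bar\theta_n-\theta|>\{\bar\kappa(\alpha)+\varepsilon\}b_{n,t}\big]\le e^{-t}\quad\text{for all large }n.$$

(ii) *Consider a smooth shift family of exponent $\alpha<2$, estimators $T_n$ and a constant $r>0$. Suppose that, for every sequence in $\mathcal T$, we have $\sup_\theta P_\theta(|T_n-\theta|>rb_{n,t})\le e^{-t}$ for all large $n$. Then $r\ge\bar\kappa(\alpha)$.*

**Remark 4.** By (1.3) and (2.5), the sample maximum is efficient among estimators that do not depend on $t$ if and only if $\alpha=1$.

## 3. Further Discussions

For $\alpha\ge2$, Theorem 1 improves on the order of the maximum however slowly $t$ grows. One might expect the same to be possible for convergence in probability. It is not, even with known $\alpha$ and $c$.

**Proposition 1.** *Fix $\alpha\ge2$ and $c>0$. There are no estimators $T_n$ such that $n^{1/\alpha}(T_n-\theta)\to0$ in probability for every $F$ satisfying* (1.2).

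Thus some assumption beyond (1.2) is necessary for an improvement in probability, and high confidence is what allows us to dispense with it. Beirlant and Devroye (1999) prove an impossibility result of a similar kind for tail densities.

Our results have three limitations. First, they are asymptotic. Apart from Theorem 3, the upper bounds take effect at a sample size that depends on $F$. Second, the lower bounds for the constants concern smooth families; a rough density that is known up to a shift may be located more accurately. Third, the procedures are designed to attain the bounds and require a search over three parameters. We have not studied their performance in samples of moderate size.

## 4. Proofs

### 4.1. Some notation and lemmas

Put $\lambda=1/\alpha$, and $\ell=1/a$ for a model $M$. We use standard facts on regular variation from Appendix B of de Haan and Ferreira (2006). We also use the elementary inequalities

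$$\varphi(u)\ge(\sqrt u-1)^2,\qquad|u-1|\le\varphi(u)+1,\qquad xu\le\varphi(u)+e^x-1, \tag{4.1}$$

valid for $u\ge0$ and $x\in\mathbb R$. If $N$ is binomial with mean $\mu$, the first of these and Chernoff's bound give

$$P(N\ge k)\le e^{-(\sqrt k-\sqrt\mu)^2}\ \ (k\ge\mu),\qquad P(N\le k)\le e^{-(\sqrt k-\sqrt\mu)^2}\ \ (k\le\mu). \tag{4.2}$$

**Lemma 1.** (i) *For $\alpha\ge2$, $h_\alpha=\infty$ on $(0,1)$. For $\alpha<2$ there is $s_0>0$ such that* (2.2) *converges on $(-s_0,1]$, is concave there, and equals* (2.3).

(ii) *$D_\alpha(z_0,z_1)$ is jointly continuous in its three arguments. The functions $\kappa,\kappa_+,\bar\kappa$ are continuous, and* (2.4) *and* (2.5) *hold.*

*Proof.* (i) For $\alpha=1$ the integrand vanishes and $h_1(s)=s$. Otherwise it equals $\{s(1-s)(\alpha-1)^2/2+o(1)\}y^{\alpha-3}$ as $y\to\infty$. It is integrable at zero when $(1-s)(\alpha-1)>-1$, and it is concave in $s$. It remains to evaluate the integral.

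For $v>-1$,

$$J(v):=\int_0^1u^{-\alpha-1}\{(1-u)^v-1+vu\}du=\frac{\Gamma(-\alpha)\Gamma(v+1)}{\Gamma(v+1-\alpha)}+\frac1\alpha+\frac v{1-\alpha}.$$

This is the beta integral when $\alpha<0$, and it extends to $\alpha<2$, $\alpha\ne0,1$, by analytic continuation. Substituting $y+1=1/u$ in (2.2), with $v=(1-s)(\alpha-1)$, gives

$$h_\alpha(s)=s+\alpha\{(1-s)J(\alpha-1)-J(v)\}=\frac{\Gamma(1-\alpha)\Gamma(v+1)}{\Gamma(v+1-\alpha)},$$

which is (2.3).

(ii) For $\alpha<2$, formula (2.3) is smooth near $[0,1]$, with $h_\alpha(0)=0$, $h_\alpha(1)=1$ and

$$h_\alpha'(0)=\Gamma(\alpha)\Gamma(2-\alpha),\qquad h_\alpha'(1)=1-(\alpha-1)\{\psi(1)-\psi(2-\alpha)\}.$$

Concavity gives $\sup_sh_\alpha(s)/s=h_\alpha'(0)$, and hence the formula for $\kappa_+$.

Next, $2\kappa=(\max_{[0,1]}h_\alpha)^{-\lambda}\le1$, with equality exactly when $h'_\alpha(1)\ge0$. The product $(\alpha-1)\{\psi(1)-\psi(2-\alpha)\}$ is below $\psi(2)-\psi(1)=1$ for $\alpha\le1$, and it increases from $0$ to $\infty$ on $(1,2)$. This proves (2.4).

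For fixed $s\in(0,1)$, the function $1/h_\alpha(s)$ is continuous in $\alpha\in(0,\infty)$. So $D$ is upper semicontinuous. Letting $s\uparrow1$ gives $D_\alpha(z_0,z_1)\le z_1^\lambda$. Lower semicontinuity therefore needs checking only when $\alpha<2$ and $z_1>0$. If $z_0>0$, then $D^{-\alpha}$ is locally the maximum over $s\in[0,1]$ of a jointly continuous function. At $z_0=0$, use $D_\alpha(z_0,z_1)\ge D_\alpha(0,z_1)=z_1^\lambda\kappa_+(\alpha)$. Thus $D$ and the three constants are continuous.

Finally, $D_\alpha\{x^\alpha,(1-x)^\alpha\}\le1-x$. So $\bar\kappa\le1$, with equality exactly when $\kappa_+=1$. By strict log-convexity of $\Gamma$, this means $\alpha=1$. □

The next lemma shows that a correct model is rarely rejected. It is a maximal version of the multinomial bound of Hoeffding (1965). The same deviance describes the almost sure limit set of the tail empirical process (Deheuvels and Mason (1990)).

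**Lemma 2.** *Let $Z\ge1$. There is $t_0(Z)$ such that the following holds for $t\ge t_0$, $z\in[0,Z]$ and $j\ge1$. Let $M$ be a model with $\vartheta=\theta$, and put $\mu_n(y)=n\{1-F(q_M(y))\}/t$. Let $\mathcal N$ be a finite set of sample sizes $n\ge4^jt$, each satisfying*

$$\big|\sqrt{\mu_n(y)}-\sqrt y\big|\le\tfrac12\ \text{ for }y\le(2^j+1+Z)^2,\qquad|\mu_n(y)-y|\le\frac1{24Zj^3}\ \text{ for }y\le j. \tag{4.3}$$

*Then, with $\bar m=\min(j,\lfloor\log t\rfloor)$,*

$$\begin{aligned}P\{M\notin\mathcal M_j(t,z)\text{ for some }n\in\mathcal N\}&\le\bar me^{-\{z+1/(2\bar m)\}t}+2je^{-(z+1/2)^2t}\\&\le3je^{-\{z+1/(4j)\}t}.\end{aligned} \tag{4.4}$$

*Proof.* The requirement $\theta\ge X_{n,n}$ holds almost surely. The number of observations above $q_M(y)$ is binomial with mean $t\mu_n(y)$, and it is nondecreasing in $n$. Apply (4.2) with $k=4^it$ at the largest and the smallest $n\in\mathcal N$. By (4.3), each of the $2j$ inequalities in (2.6) fails for some $n\in\mathcal N$ with probability at most $\exp\{-(z+1/2)^2t\}$.

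Now fix $m\le\bar m$, and put $\nu=t/m$ and $\zeta=1/(12Zm^2)$. Let $p_i$ be the probability of the $i$th cell. By (4.3), $\sum p_i<1$ and $|np_i/\nu-1|\le\zeta$ for $n\in\mathcal N$. For a vector $\mathbf k$ of $m^2$ nonnegative integers, put $S(\mathbf k)=\sum_i\nu\varphi(k_i/\nu)$. With $0^0=1$,

$$W_n=\prod_i(k_i/\nu)^{N_i}\Big/\Big\{1+\sum_ip_i(k_i/\nu-1)\Big\}^n$$

is a nonnegative martingale in $n$ with mean one. If the vector of counts equals $\mathbf k$ at some $n\in\mathcal N$, then (4.1) gives

$$\log W_n\ge S(\mathbf k)-\zeta\sum_i|k_i-\nu|\ge(1-\zeta)S(\mathbf k)-\zeta mt.$$

By the maximal inequality, this has probability at most $\exp\{-(1-\zeta)S(\mathbf k)+\zeta mt\}$.

For $k\ge4\nu$ we have $\nu\varphi(k/\nu)\ge k/4$. Hence $\sum_{k\ge0}\exp\{-\nu\varphi(k/\nu)/t\}\le4\nu+2+4t\le10t$. Put $x=(z+1/m)t$ and sum over all $\mathbf k$ with $S(\mathbf k)>x$. The probability that (2.7) fails for this $m$ and some $n\in\mathcal N$ is at most

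$$(10t)^{m^2}\exp\{-x+(\zeta+1/t)x+\zeta mt\}.$$

Here $\zeta x+\zeta mt\le t/(4m)$. Since $m\le\log t$, we also have $x/t+m^2\log(10t)\le t/(4m)$ for $t\ge t_0(Z)$. So the bound is at most $\exp[-\{z+1/(2m)\}t]$, and summing over $m$ proves (4.4). □

Under (1.1), the model

$$M_{n,t}=(\theta,\alpha,b_{n,t})$$

has $\mu_n(y)\to y$, uniformly on bounded sets, as $t/n\to0$. For fixed $j$ and $Z$, it therefore satisfies (4.3) whenever $t/n$ is small enough.

The next lemma is deterministic. It bounds the distance between two models that are accepted on the same sample.

**Lemma 3.** *Let $A\subset(0,\infty)$ be compact and $Z\ge1$. Suppose that, for some sample, $M_0=(\theta,\alpha,b)\in\mathcal M_j(t,z)$ and $M=(\vartheta,a,\sigma)\in\mathcal M_j(t,1)$, where $\alpha\in A$ and $z\in[0,Z]$.*

(i) *There are $C$ and $j_1$, depending only on $A$ and $Z$, such that for $j\ge j_1$*
$$|\ell-\lambda|\le C2^{-j},\qquad|\sigma/b-1|\le Cj2^{-j},\qquad|\vartheta-\theta|\le Cb\,2^{-j(1-2\lambda)}.$$

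(ii) *For $\varepsilon>0$ there is $j_2(A,Z,\varepsilon)$ such that, if $\min(j,t)\ge j_2$, then*
$$-D_\alpha(1,z)-\varepsilon\le(\vartheta-\theta)/b\le D_\alpha(z,1)+\varepsilon.$$

*Proof.* (i) Put $x_i=X_{[4^{j-2+i}t]}$ for $i=0,1,2$. By (2.6),

$$x_i=\theta-b\,(2^{j-2}e^{w_i})^{2\lambda}=\vartheta-\sigma(2^{j-2}e^{w_i'})^{2\ell},$$

where $w_i$ and $w_i'$ both equal $i\log2+O(2^{-j})$. Therefore $(x_1-x_2)/(x_0-x_1)=R(\lambda,w)=R(\ell,w')$, where

$$R(\ell,w)=\int_{w_1}^{w_2}e^{2\ell v}dv\Big/\int_{w_0}^{w_1}e^{2\ell v}dv.$$

The function $R$ is increasing in $\ell\in(0,\infty)$. At both $w$ and $w'$ it equals $4^\ell\{1+O(2^{-j})\}$, uniformly for $\ell\in[\lambda/2,2\lambda]$. Hence $\ell=\lambda+O(2^{-j})$.

Next, $\theta-x_0=(x_0-x_1)/\{e^{2\lambda(w_1-w_0)}-1\}$, and the corresponding formula holds for $\vartheta-x_0$. So $(\vartheta-x_0)/(\theta-x_0)=1+O(2^{-j})$. Together with the two expressions for $x_0$, this gives the other two bounds.

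(ii) Suppose the claim fails along a sequence of cases with $j,t\to\infty$. By equivariance take $\theta=0$ and $b=1$. Passing to a subsequence, assume that $\alpha$ and $z$ converge, and denote their limits by the same letters. By (i), $\ell\to\lambda$ and $\sigma\to1$. Condition (2.6) with $i=1$, applied to both models, shows that $\vartheta$ is bounded. So we may assume $\vartheta\to d$.

Since $D$ is continuous, we obtain a contradiction if we show $-D_\alpha(1,z)\le d\le D_\alpha(z,1)$. We treat $d>0$. For $d<0$ the two models exchange roles.

Let $p_0(x)=\alpha(-x)^{\alpha-1}$ for $x<0$ and $p_1(x)=\alpha(d-x)^{\alpha-1}$ for $x<d$, both being zero elsewhere. Let $g$ be continuous with compact support, and take $m=\min(j,\lfloor\log t\rfloor)\to\infty$. Eventually the cells of $M$ contain every observation at which $g\ne0$. If $g_i$ is the supremum of $g$ on the $i$th cell, (4.1) gives

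$$\frac1t\sum_{k=1}^ng(X_k)\le\frac1m\sum_ig_i\frac{mN_i}t\le I_m(M)+\frac1m\sum_i(e^{g_i}-1)\le1+\int(e^g-1)p_1+o(1).$$

The last step uses (2.7) and convergence of Riemann sums. The same argument for $M_0$ gives the bound $z+\int(e^g-1)p_0+o(1)$.

Let $s\in(0,1)$, and let $f$ be continuous with compact support. Use the bound for $M_0$ with $g=sf$ and the bound for $M$ with $g=-(1-s)f$. Add them with weights $1-s$ and $s$. The data cancel, and we get

$$\int\big\{(1-s)p_0(1-e^{sf})+sp_1(1-e^{-(1-s)f})\big\}\le(1-s)z+s.$$

By dominated convergence, this extends to bounded measurable $f$ with compact support. The integrand is concave in $f$, vanishes at $f=0$, and is largest at $f=\log(p_1/p_0)$. Take for $f$ this function truncated to $[-B,B]$, on the interval $(-B,d)$, and zero elsewhere. Letting $B\to\infty$, monotone convergence gives

$$d^\alpha h_\alpha(s)=\int\{(1-s)p_0+sp_1-p_0^{1-s}p_1^s\}\le(1-s)z+s.$$

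This holds for all $s\in(0,1)$, so $d\le D_\alpha(z,1)$. □

The lower bounds rest on the change of measure of Chernoff (1952).

**Lemma 4.** *Consider a smooth shift family of exponent $\alpha<2$, and assume* (2.1). *For $d>0$, let $Q_0$ and $Q_1$ be the laws of the sample under $P_\theta$ and $P_{\theta+db_{n,t}}$.*

(i) *The squared Hellinger distance between the two laws of a single observation is $O(t/n)$.*

(ii) *If $z_0,z_1>0$ and $d<D_\alpha(z_0,z_1)$, there is $\eta>0$ such that, for all large $n$, every event $E$ satisfies $Q_0(E)\ge e^{-(z_0-\eta)t}$ or $Q_1(E^c)\ge e^{-(z_1-\eta)t}$.*

(iii) *If $d<\kappa_+(\alpha)$ and $Q_1(E_n)\le e^{-t}$, then $Q_0(E_n)\to0$.*

*Proof.* Put $G(w)=\int_0^wp$. For $s\in(-s_0,1)$,

$$1-\int_0^\infty p(y+w)^sp(y)^{1-s}dy=sG(w)+\int_0^\infty\{sp(y+w)+(1-s)p(y)-p(y+w)^sp(y)^{1-s}\}dy. \tag{4.5}$$

The density $p$ is regularly varying at zero, and $wp(wy)/G(w)\to\alpha y^{\alpha-1}$ as $w\downarrow0$. Fix $B>1$. By Potter's bounds, the part of the last integral over $(0,Bw)$, divided by $G(w)$, converges to the corresponding part of (2.2).

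For $y>Bw$ we have $|\log\{p(y+w)/p(y)\}|\le Cw(1+1/y)$. There the integrand is $O\{w^2(1+y^{-2})p(y)\}$. Since $\alpha<2$, Karamata's theorem bounds its integral by $\{CB^{\alpha-2}+o(1)\}G(w)$. Hence (4.5) equals $\{h_\alpha(s)+o(1)\}G(w)$. As $G(db_{n,t})\sim d^\alpha t/n$, the choice $s=1/2$ proves (i).

Let $\Lambda$ be the log-likelihood ratio of $Q_1$ to $Q_0$ on the support of $Q_0$, and put $g=d^\alpha h_\alpha$. We have shown that

$$t^{-1}\log E_{Q_0}e^{s\Lambda}\to-g(s),\qquad s\in(-s_0,1).$$

Let $Q^{(s)}$ be the probability measure proportional to $e^{s\Lambda}dQ_0$. Since $g$ is differentiable, the exponential Markov inequality gives $\Lambda/t\to-g'(s)$ in $Q^{(s)}$-probability. Let $T_s(x)=g(s)+g'(s)(x-s)$ be the tangent to $g$ at $s$. Under $Q^{(s)}$, the likelihood ratios of $Q_0$ and $Q_1$ to $Q^{(s)}$ are then $\exp[-t\{T_s(0)+o_p(1)\}]$ and $\exp[-t\{T_s(1)+o_p(1)\}]$. One of $E$ and $E^c$ has $Q^{(s)}$-probability at least $1/2$. So, uniformly in $E$,

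$$Q_0(E)\ge e^{-t\{T_s(0)+o(1)\}}\quad\text{or}\quad Q_1(E^c)\ge e^{-t\{T_s(1)+o(1)\}}.$$

Under the assumption of (ii), $g(x)<(1-x)z_0+xz_1$ on $[0,1]$. Let $s$ minimize the gap between the two sides over $[0,1]$. By the first order condition, which is one-sided at the ends, $T_s$ also lies strictly below this line on $[0,1]$. This remains true if $s$ is moved slightly into $(0,1)$. Thus $T_s(0)<z_0$ and $T_s(1)<z_1$, which proves (ii).

In (iii) we have $g'(0)<1$. Take $x\in(g'(0),1)$ and $s=0$. Then $Q_0(E_n)\le Q_0(\Lambda\le-xt)+e^{xt}Q_1(E_n)\to0$. □

The last lemma moves the endpoint while changing only the far tail.

**Lemma 5.** *Let $\alpha\ge2$ and $0<w\le H/2$, and suppose that $1-F(\theta-y)=cy^\alpha$ for $0\le y\le2H$. Let $F^*$ be the law of $X_1-w\chi\{(\theta-X_1)/H\}$, where $\chi(v)=\min\{1,(2-v)_+\}$.*

(i) *The endpoint of $F^*$ is $\theta-w$. The transformation is increasing, and it multiplies each distance to the endpoint by a factor in $[1-w/H,1]$. The factor is $1$ for distances up to $H$.*

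(ii) *$dF^*/dF\le2$, and $dF^*/dF=1$ below $\theta-2H$.*

(iii) *If $\alpha>2$, the squared Hellinger distance between $F$ and $F^*$ is at most $C_\alpha cw^2H^{\alpha-2}$.*

*Proof.* A distance $y$ to the old endpoint becomes the distance $y-w\{1-\chi(y/H)\}$ to the new one. Since $0\le1-\chi(v)\le v$, part (i) follows.

The map $y\mapsto y+w\chi(y/H)$ moves points to the right within $(0,2H]$, has slope at least $1/2$, and fixes all $y\ge2H$. The density $p(y)=c\alpha y^{\alpha-1}$ is increasing. This gives (ii).

On $(0,H+w)$ the new density of $\theta-X_1$ is $p(y-w)$, with $p=0$ on the negative axis. This range contributes at most $w^2\int_0^{2H}\{(\sqrt p)'\}^2$ to the squared distance. On $(H+w,2H)$ the density ratio is $1+O(w/H)$. Both contributions are $O(cw^2H^{\alpha-2})$. □

### 4.2. Proof of Theorem 1

(i) For $i\le j$ we have $u_i\ge u_j$, and for $i\ge j$ we have $v_i\ge v_j$. So, whenever $u_j$ and $v_j$ are finite,

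$$\min(u_j,v_j)\le\hat\theta_{n,t}\le\max(u_j,v_j). \tag{4.6}$$

Write $\kappa=\kappa(\alpha)$, and suppose that $(\theta,\alpha,b)\in\mathcal M_j(t,1)$ for some $b>0$. This gives $u_j\ge\theta-\kappa b$ and $v_j\le\theta+\kappa b$.

By Lemma 3 and the continuity of $\kappa$, we can fix $j$, depending only on $\alpha$ and $\varepsilon$, with the following property. For large $t$, every $M\in\mathcal M_j(t,1)$ satisfies

$$|\vartheta-\theta|\le(2\kappa+\varepsilon/2)b,\qquad\kappa(a)\sigma\ge(\kappa-\varepsilon/2)b.$$

Hence $u_j\le\theta+(\kappa+\varepsilon)b$ and $v_j\ge\theta-(\kappa+\varepsilon)b$. By (4.6), for this $j$ and all large $t$,

$$(\theta,\alpha,b)\in\mathcal M_j(t,1)\quad\Longrightarrow\quad|\hat\theta_{n,t}-\theta|\le(\kappa+\varepsilon)b. \tag{4.7}$$

By Lemma 2, for large $n$ the model $M_{n,t}$ is rejected with probability at most $3je^{-t-t/(4j)}\le e^{-t}$. This proves (i).

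(ii) Take $d\in(2r,2\kappa)$, so that $d<1$. Apply Lemma 4(ii) at $\theta_0$, with $z_0=z_1=1$ and $E=\{T_n>\theta_0+db_{n,t}/2\}$. On $E$ the error exceeds $rb_{n,t}$ under $Q_0$. On $E^c$ it does so under $Q_1$. □

### 4.3. Proof of Theorem 2

(i) Fix $\varepsilon>0$, take $j$ as in (4.7), and let $\eta>0$ be small. The sample sizes with $t_n=t$ form an interval on which $\log n\le e^t$. Split it into at most $1+e^t/\log(1+\eta)$ blocks, each contained in $[n_0,(1+\eta)n_0]$, where $n_0$ is the first element of the block.

On each block use the single model $M_{n_0,t}$. For this model $\mu_n=(n/n_0)\mu_{n_0}$. So (4.3), with $Z=1$, holds throughout the block if $\eta$ is small and $t$ is large. By Lemma 2, the probability of a rejection at some $n$ with $t_n=t$ is $O(e^t)\,3je^{-t-t/(4j)}$, which is summable in $t$.

By the Borel–Cantelli lemma and (4.7), almost surely for all large $n$,

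$$|\hat\theta_{n,t_n}-\theta|\le(\kappa+\varepsilon)b_{n_0,t_n}\le(\kappa+\varepsilon)(1+2\eta)^\lambda b_n.$$

Let $\eta$ and then $\varepsilon$ tend to zero along sequences.

(ii) *Step 1. Preparations.* Let $0<r<\kappa$ and $d\in(2r,2\kappa)$. Take $\eta\in(0,1)$ from Lemma 4(ii) with $z_0=z_1=1$. Put

$$n_l=\lceil\exp(l^{1/(1-\eta)})\rceil,\qquad w_l=db_{n_{l+1}}.$$

Then $t_{n_{l+1}}n_l/n_{l+1}\to0$ and $b_{n_{l+1}}/b_{n_l}\to0$. Choose powers of two $\omega_l\le1$, decreasing for large $l$, with $\omega_l/b_{n_l}\to0$ and $b_{n_{l+1}}/\omega_l\to0$. Put $[\theta]_l=\omega_l\lfloor\theta/\omega_l\rfloor$.

We need two facts about $P_\theta$ and $P_{\theta+w_l}$; neither depends on $\theta$. By Lemma 4(i), the total variation distance $\Delta_l$ between the two laws of the first $n_l$ observations tends to zero. By Lemma 4(ii), for $n_{l+1}$ observations the minimum of the two densities has integral at least $\exp\{-(1-\eta)t_{n_{l+1}}\}\ge c_0/l$, for some $c_0>0$. The same bound then holds for fewer observations.

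*Step 2. Randomizing $\theta$.* Let $\theta$ be uniform on an interval $[k,k+1)$ with $k$ an integer. Let $\Pr$ be the joint law of $\theta$ and the observations, and put

$$A_l=\{|T_{n_l}-[\theta]_l|>rb_{n_l}\}.$$

Suppose that, with positive probability, only finitely many $A_l$ occur. Then there are a large $l_0$ and $c_1>0$ such that $B_l=\bigcap_{i=l_0}^lA_i^c$ has $\Pr(B_l)\ge c_1$ for all $l\ge l_0$.

The section of $B_l$ at $\theta$ depends only on $[\theta]_l$ and concerns only the first $n_l$ observations. Suppose that $[\theta]_l=[\theta+w_l]_l$. This holds outside a set of $\theta$ of measure $w_l/\omega_l\to0$. The sections of $B_l$ at the two points then coincide. For large $l$ the sections of $A_{l+1}$ at the two points cover the sample space, because $w_l-\omega_{l+1}>2rb_{n_{l+1}}$.

Split the sample after $n_l$ observations and use $\min(xy,x'y')\ge\min(x,x')\min(y,y')$. Step 1 gives

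$$P_\theta(B_l\cap A_{l+1})+P_{\theta+w_l}(B_l\cap A_{l+1})\ge\{P_\theta(B_l)-\Delta_l\}c_0/l.$$

Integrating over these $\theta$ gives $2\Pr(B_l\cap A_{l+1})\ge\{c_1-o(1)\}c_0/l$. This is impossible, because the events $B_l\cap A_{l+1}$ are disjoint.

So $\Pr$-almost surely infinitely many $A_l$ occur, and $\limsup|T_n-\theta|/b_n\ge r$. Apply Fubini's theorem, let $k$ range over the integers, and let $r\uparrow\kappa$ along a sequence. □

### 4.4. Proof of Theorem 3

Let $F\in\mathcal H$, $b=\{t/(cn)\}^\lambda$ and $M=(\theta,\alpha,b)$. Then

$$|\mu_n(y)-y|\le Ly^{1+\beta}(t/n)^\beta\quad\text{for }y\le n/t.$$

Let $j$ be the largest integer with $L(2^j+2)^{1+2\beta}(t/n)^\beta\le1/2$. Then $2^j\asymp(n/t)^{\beta/(1+2\beta)}$. In particular $j\to\infty$, $4^j=o(n/t)$ and $j=O\{\log(n/t)\}$. Both conditions in (4.3) therefore hold with $Z=1$ for large $n$, uniformly over $\mathcal H$.

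Since $j\le\log n\le e^t$, the first bound in (4.4) shows that $M$ is rejected with probability at most

$$(\log t)e^{-t-t/(2\log t)}+2e^{-5t/4}\le e^{-t}.$$

Suppose that $M$ is accepted. As $\kappa(\alpha)=0$, we have $\theta\le u_j\le\sup\vartheta$ and $\inf\vartheta\le v_j\le\theta$, where $\vartheta$ ranges over the endpoints of the models in $\mathcal M_j(t,1)$. By (4.6) and Lemma 3(i),

$$|\hat\theta_{n,t}-\theta|\le Cb\,2^{-j(1-2\lambda)}=O(r_n).$$

For the lower bound we use two points, as Hall and Welsh (1984) did for the exponent. By scaling take $c=1$. Let $1-F(-y)=y^\alpha$ on $[0,1]$, and apply Lemma 5 with

$$H^{\alpha(1+2\beta)}=t/n,\qquad w=c_2H^{1+\alpha\beta}=c_2r_n.$$

By Lemma 5(i), the relative error in the tail of $F^*$ is zero for $y\le H$, and is $O(c_2H^{\alpha\beta})$ for $H<y\le1$. So $F^*\in\mathcal H$ if $c_2$ is small.

By Lemma 5(iii), the Hellinger affinity $\varrho$ of $F$ and $F^*$ is at least $1-Cc_2^2t/n$. For small $c_2$ and large $n$, the two error probabilities of any test between them sum to at least $\varrho^{2n}/2\ge e^{-t/2}/2>2e^{-t}$. The claim follows with $C'=c_2/3$. □

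### 4.5. Proof of Theorem 4

The interval contains $\theta$ whenever $M_{n,t}\in\mathcal M_j(t,1)$. So (i) follows from Lemma 2.

By Lemma 2 with $z=0$, we have $M_{n,t}\in\mathcal M_j(t,0)$ with probability tending to one. On this event, Lemma 3(ii) gives $\theta_j^+-\theta\le\{\kappa_+(\alpha)+\varepsilon/2\}b_{n,t}$, for $j\ge j_2(A,1,\varepsilon/2)$ and large $n$. By (1.3), $\theta-X_{n,n}=o_p(b_{n,t})$. This proves (ii).

For (iii), apply Lemma 4(iii) with $d=r$ and $E_n=\{T_n<\theta+rb_{n,t}\}$. □

### 4.6. Proof of Theorem 5

(i) Write $\bar\kappa=\bar\kappa(\alpha)$. By the homogeneity of $D$,

$$D_\alpha(z_0,z_1)\le\bar\kappa\,(z_0^\lambda+z_1^\lambda). \tag{4.8}$$

Choose $i\ge3$ so large that $R:=\{(2^i-2)/4\}^{2\lambda/3}\ge1+16^\lambda/\varepsilon$ for all $\alpha\in A$. Put $Z=4^i$. Choose $j_0\ge\max\{i,j_1,j_2(A,Z,\varepsilon/4)\}$ so large that, for $j\ge j_0$, the first two bounds in Lemma 3(i) imply

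$$\{\bar\kappa(a)+\varepsilon\}\sigma\ge(\bar\kappa+3\varepsilon/4)b. \tag{4.9}$$

This is possible because $\bar\kappa$ is continuous.

Let $\Omega_n$ be the event that $\alpha/2\le\hat\alpha\le3\alpha/2$ and that $M_{n,\tau}\in\mathcal M_j(\tau,t/\tau)$ for all integers $\tau\in[t/Z,K]$. By (1.1) and (4.2), for $k=1,2,4$, the ratio $(\theta-X_{[kK]})/b_{n,K}$ lies in any fixed neighborhood of $k^\lambda$ except with probability exponentially small in $K$. With Lemma 2 this gives, for some $c_3>0$,

$$P(\Omega_n^c)\le6e^{-c_3K}+\sum_{\tau\ge t/Z}3je^{-t-\tau/(4j)}=o(e^{-t}).$$

We work on $\Omega_n$. The model $M_{n,t}$ enters (2.9), so $\bar\theta_n\ge\theta-(\bar\kappa+\varepsilon)b_{n,t}$. For the upper bound, take any $M$ that enters (2.9) at some level $\tau$.

*Case 1: $\tau\ge t/Z$.* By Lemma 3(ii), (4.8) and (4.9),

$$\vartheta-\{\bar\kappa(a)+\varepsilon\}\sigma-\theta\le\{\bar\kappa\,(t/\tau)^\lambda-\varepsilon/2\}b_{n,\tau}.$$

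The right side is nonpositive if $\tau/t\ge(2/\varepsilon)^\alpha$. For the remaining $\tau$, regular variation gives $(t/\tau)^\lambda b_{n,\tau}\sim b_{n,t}$ uniformly. So the right side is at most $(\bar\kappa+\varepsilon)b_{n,t}$ for large $n$.

*Case 2: $\tau<t/Z$.* We have $a\le3\alpha$. So (2.6) for $M$, at the indices $1$ and $i$, gives

$$\vartheta-X_{[4^i\tau]}\ge R(\vartheta-X_{[4\tau]})\ge R(\vartheta-\theta).$$

Using $4^i\tau<t$ and then (2.6) for $M_{n,t}$, we get

$$(R-1)(\vartheta-\theta)\le\theta-X_{[4^i\tau]}\le\theta-X_{[4t]}\le16^\lambda b_{n,t}.$$

Hence $\vartheta\le\theta+\varepsilon b_{n,t}$.

The two cases and $X_{n,n}\le\theta$ give $\bar\theta_n\le\theta+(\bar\kappa+\varepsilon)b_{n,t}$.

(ii) Suppose that $r<\bar\kappa$. By continuity there are $z_0,z_1>0$ and $d$ with $r(z_0^\lambda+z_1^\lambda)<d<D_\alpha(z_0,z_1)$. Take $t=\lceil\log n\rceil$ and $E=\{T_n>\theta+rb_{n,\lceil z_0t\rceil}\}$. For large $n$, on $E^c$ we have $T_n<\theta+db_{n,t}-rb_{n,\lceil z_1t\rceil}$. The assumption, applied to the sequences $\lceil z_0t\rceil$ and $\lceil z_1t\rceil$, gives $Q_0(E)\le e^{-z_0t}$ and $Q_1(E^c)\le e^{-z_1t}$. This contradicts Lemma 4(ii). □

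### 4.7. Proof of Proposition 1

Suppose that such estimators exist. We construct distributions $F_l$, $l\ge1$, with endpoints $\theta_l$ and with $1-F_l(\theta_l-y)=cy^\alpha$ for small $y$. Start from any such $F_1$.

Given $F_l$ and a large $n$, apply Lemma 5 with $w=n^{-\lambda}$ and $H=2^lw$. The transformation affects a set of probability at most $C_l/n$, where $C_l=c\,2^{(l+1)\alpha}$. By Lemma 5(ii), the likelihood ratio of $n$ observations has second moment at most $e^{C_l}$ under $F_l$. This bound does not depend on $n$.

Under $F_l$, the event $\{T_n<\theta_l-n^{-\lambda}/2\}$ has probability tending to zero. By the Cauchy–Schwarz inequality, its probability under $F_l^*$ is at most $1/4$ for large $n$. Choose such an $n=n_l$ and set $F_{l+1}=F_l^*$. We may let $n_l$ grow so fast that $\sum_ln_l^{-\lambda}<\infty$ and $n_l\sum_{i>l}C_i/n_i\le1/4$ for every $l$.

The successive transformations converge. They give a distribution $F$ with endpoint $\theta=\lim\theta_l$, and $\theta\le\theta_l-n_l^{-\lambda}$ for each $l$. Let $U_l$ be the function $U$ of $F_l$. By Lemma 5(i),

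$$\prod_{i\ge l}(1-2^{-i})\le\frac{\theta-U(s)}{\theta_l-U_l(s)}\le1.$$

Hence $\theta-U(s)\sim(cs)^{-\lambda}$ as $s\to\infty$, and $F$ satisfies (1.2).

A sample of size $n_l$ from $F_{l+1}$ is changed by the later transformations with probability at most $1/4$. So under $F$ we have $T_{n_l}-\theta\ge n_l^{-\lambda}/2$ with probability at least $1/2$, for every $l$. This is a contradiction. □

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229–252.

Beirlant, J. and Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. *Statist. Probab. Lett.* **43**, 57–64.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* **9**, 2751–2792.

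Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**, 1133–1144.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

De Haan, L. (1981). Estimation of the minimum of a function using order statistics. *J. Amer. Statist. Assoc.* **76**, 467–469.

De Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Deheuvels, P. and Mason, D. M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. *Ann. Probab.* **18**, 1693–1722.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–2725.

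Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14**, 1179–1201.

Ferreira, A., de Haan, L. and Peng, L. (2003). On optimising the estimation of high quantiles of a probability distribution. *Statistics* **37**, 401–434.

Gösgens, M., van Parys, B. P. G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* **10**, 556–568.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

Hayashi, M. (2006). Two non-regular extensions of the large deviation bound. Preprint, arXiv.

Hayashi, M. (2010). Limiting behavior of relative Rényi entropy in a non-regular location shift family. *Ann. Inst. Statist. Math.* **62**, 547–569.

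Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Müller, U. K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. *J. Amer. Statist. Assoc.* **112**, 1334–1343.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3**, 119–131.

Robbins, H. and Siegmund, D. (1972). On the law of the iterated logarithm for maxima and minima. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **3**, 51–70.

Smith, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15**, 1174–1207.

Wang, F., Peng, L., Qi, Y. and Xu, M. (2019). Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. *Statist. Sinica* **29**, 203–224.

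Woodroofe, M. (1974). Maximum likelihood estimation of translation parameter of truncated distribution II. *Ann. Statist.* **2**, 474–488.
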